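\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\IR}{\overline{\mathbb{I}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cfb}{C_{\mathrm{fb}}}
\newcommand{\Wb}{\overline{W}}

\begin{document}
\title{The Feedback Capacity of the On--Off Poisson Channel under Average Sojourn Time Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Poisson channel with an On--Off input whose average sojourn times are bounded from below. We determine its capacity with noiseless instantaneous feedback, for all values of the constraints and of the dark current. The proof orders the asymptotic conditional intensity distributions (ACIDs): among all inputs with a given duty cycle and switching budget, one ACID is smallest in the convex order. It belongs to a semi-Markov input that confines the filter between two barriers, and it is explicit up to the root of one scalar equation. With feedback, the unconstrained capacity of Kabanov and Davis is reached at a finite switching rate. Three further results concern the channel without feedback. 1) At every duty cycle and finite switching rate, its capacity is strictly smaller. 2) A stationary or semi-Markov input can be optimal under the sojourn time constraints only if its Off times have a positive lower bound, so a finite-state Markov model is never optimal. 3) For slow switching at a fixed duty cycle, we find the capacity up to $o(1)$ nats per On--Off cycle. The random telegraph input attains it to this accuracy, and stationary inputs that do so have asymptotically exponential sojourn times. An exact formula without feedback remains open.
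\end{abstract}

\section{Introduction}
In the Poisson channel, an input signal $X_t$ sets the rate of a counting process $Y_t$, and the receiver sees only the event times. Kabanov \cite{Kabanov} and Davis \cite{Davis} found the capacity under a peak constraint and showed that feedback does not increase it. Without feedback, this capacity is approached by two-level inputs whose switching rate tends to infinity. No light source or gene promoter produces such a signal. Bandwidth-like constraints were therefore introduced \cite{SG}, and capacity bounds were obtained for a minimal sojourn time \cite{Shamai} and for a constraint on the spectrum \cite{SL}.

Sinzger, Gehri and Koeppl \cite{SGK} bounded the \emph{average} On and Off times from below and optimized over random telegraph inputs. The information rate is a functional of the long-run distribution of the conditional intensity, the ACID. Sinzger-D'Angelo and Koeppl \cite{ACID} developed a method to compute the ACID of a given low-dimensional model; see also \cite{GEK}. They found numerically that an Erlang On time can outperform an exponential one, and they asked which sojourn time distributions achieve capacity. To our knowledge, no nontrivial capacity has been determined for this constraint, with or without feedback.

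\subsection{From one ACID to all ACIDs}
We ask which distributions can occur as an ACID at all when switching is limited. Observation spreads the posterior distribution of the input, and only switching can bring it back. This gives an inequality at every level of the posterior (Theorem~\ref{th:crossing}). A feedback scheme with two barriers meets all of these inequalities between its barriers with equality. A minimum principle then shows that its ACID is smallest in the convex order (Theorem~\ref{th:order}). The feedback capacity follows (Theorem~\ref{th:capacity}).

Without dark current the result takes a short form. Let $c$ be the On intensity and $m_0,m_1$ the average Off and On times. If $1/m_0+1/m_1<c$, the feedback capacity is
\begin{equation}
\Cfb=\frac{\ell-cm_1\ln\bigl(1-\frac{1}{cm_1}\bigr)}{m_0+m_1},
\label{eq:closed}
\end{equation}
where $\ell>0$ solves
\begin{equation}
e^{\ell}=(cm_1-1)(cm_0-1-\ell).
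\label{eq:closedl}
\end{equation}
It is achieved with exponential On times and with Off times that consist of a fixed refractory period $\ell/c$ and an exponential remainder. If $1/m_0+1/m_1\ge c$, the limit on switching costs nothing.

\subsection{The problem without feedback}
The question in \cite{ACID} was posed without feedback. We do not find that capacity exactly, but we obtain three results on it. It is always strictly below the feedback capacity (Theorem~\ref{th:gap}). An optimal input must have a refractory period, which excludes every finite-state Markov model at every value of the constraints (Theorem~\ref{th:refractory}). For slow switching at a fixed duty cycle, we find the first two terms of the capacity and show that they force exponential sojourn times in the limit (Theorem~\ref{th:slow}).

\subsection{Related methods}
Using feedback to steer the receiver's posterior goes back to Horstein \cite{Horstein}; see also \cite{SF}. Feedback capacity was formulated as a control problem for the posterior in \cite{TM}, and solved in this way for a run-length constraint in \cite{SPK}. Two-barrier policies are classical in singular control \cite{HT}, as are level-crossing balances in queueing \cite{BP}. Functions like our $W_0,W_1$ appear in sequential tests for Poisson processes \cite{DKW}. Filters for rarely switching chains were studied in \cite{KZ}. For the Gaussian channel, the leading logarithmic order of the capacity under an average transition time constraint is known, see \cite{CS}.

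\section{Method}
\subsection{Channel, constraint and ACID}
Fix intensities $0\le\lambda_0<\lambda_1$, where $\lambda_0$ is the dark current. Write
\[
\Delta=\lambda_1-\lambda_0,\quad \lambda(z)=\lambda_0+\Delta z,\quad j=\ln\frac{\lambda_1}{\lambda_0}\in(0,\infty].
\]
We use the convention $0\cdot\infty=0$.

A \emph{scheme} of duration $T$ consists of a random element $M$ and a c\`adl\`ag input $X_t\in\{0,1\}$ that is a function of $M$ and $Y_{[0,t]}$. The output $Y$ has intensity $\lambda(X_{t-})$ with respect to $\sigma(M)\vee\F^Y_t$. The scheme is \emph{feedback-free} if $X$ depends on $M$ alone. Let $N_T$ count the switches from Off to On.

The filter is $\pi_t=\Prob[X_t=1\mid\F^Y_t]$, and the conditional intensity is $\lambda(\pi_t)$. With $\phi(z)=z\ln z$, Liptser's formula \cite{LS} reads
\begin{align}
\I(M,Y_{[0,T]})&=\int_0^T\E[R(\pi_t)]\dd t,\label{eq:Liptser}\\
R(z)&=z\phi(\lambda_1)+(1-z)\phi(\lambda_0)-\phi(\lambda(z)).\nonumber
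\end{align}
It holds with feedback as well \cite{Kabanov,WKP}. We have $R(0)=R(1)=0$ and $R''(z)=-\Delta^2/\lambda(z)$.

Let $0<p<1$ and $\nu>0$. A sequence of schemes with $T\to\infty$ is \emph{admissible} if
\[
\frac1T\,\E\int_0^TX_t\dd t\to p,\qquad\limsup\frac{\E[N_T]}{T}\le\nu .
\]
Thus the duty cycle is $p$, and the average Off and On times are at least
\[
m_0=\frac{1-p}{\nu},\qquad m_1=\frac p\nu .
\]
An \emph{ACID} of the sequence is any weak limit point $\rho$ of $T^{-1}\int_0^T\Prob[\pi_t\in\cdot\,]\dd t$. It has mean $p$. For an input of the kind studied in \cite{ACID}, this is the ACID defined there, written in the coordinate $z$ instead of $\lambda(z)$.

A \emph{code} is a scheme with $M$ uniform on a finite set, together with a decoder. The feedback capacity $\Cfb(p,\nu)$ is the supremum of the rates of admissible sequences of codes whose error probability tends to zero. By $C(p,\nu)$ we denote the supremum of $\limsup\I(M,Y_{[0,T]})/T$ over admissible feedback-free sequences. It bounds the rates of feedback-free codes and the information rate $\IR(X)$ of every admissible stationary feedback-free input.

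\subsection{The crossing inequality}
If the input never switches, the filter follows $\dot\pi=-\Delta\pi(1-\pi)$ between events and jumps to $J(\pi)=\lambda_1\pi/\lambda(\pi)$ at an event \cite{Snyder}. Its generator is
\[
\Lop V(z)=\lambda(z)\bigl[V(J(z))-V(z)\bigr]-\Delta z(1-z)V'(z).
\]
Since $\lambda(z)(J(z)-z)=\Delta z(1-z)$, Taylor's formula gives
\begin{align}
\Lop V(z)&=\int_0^1V''(k)\,\psi_k(z)\dd k,\label{eq:Taylor}\\
\psi_k(z)&=\bigl(\lambda_1z(1-k)-\lambda_0k(1-z)\bigr)^+\,\Id(z<k).\nonumber
\end{align}
The choice $V(z)=\phi(z)+\phi(1-z)$ has $\Lop V=R$. With $\Psi_\rho(k)=\int\psi_k\dd\rho$ we therefore get
\begin{equation}
\int R\dd\rho=\int_0^1\frac{\Psi_\rho(k)}{k(1-k)}\dd k .
\label{eq:RPsi}
\end{equation}

\begin{theorem}\label{th:crossing}
Every ACID $\rho$ of an admissible sequence satisfies $\Psi_\rho(k)\le\nu$ for almost all $k\in(0,1)$.
\end{theorem}
\begin{proof}
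In Appendix~\ref{app:crossing} we show that every scheme and every convex $V\in C^2[0,1]$ satisfy
\begin{equation}
\int_0^T\E[\Lop V(\pi_t)]\dd t\le\bigl(\E[N_T]+2\bigr)\int_0^1V''(k)\dd k.
\label{eq:balance}
\end{equation}
The function $\Lop V$ is continuous. Dividing by $T$, passing to the limit and using \eqref{eq:Taylor} gives $\int V''\Psi_\rho\dd k\le\nu\int V''\dd k$. Here $V''$ is an arbitrary non-negative continuous function.
\end{proof}

This inequality becomes a delay-differential inequality in the log-odds $y=y(k)=\ln\frac{k}{1-k}$. Define
\begin{equation}
P_\rho(k)=\int(k-z)^+\rho(\mathrm dz),\qquad w_\rho(y)=\frac{P_\rho(k)}{1-k}.
\end{equation}
Then $w_\rho(y)=\int(e^y(1-z)-z)^+\rho(\mathrm dz)$. This function is locally Lipschitz with $w_\rho(-\infty)=0$, and its left derivative is $e^y\int_{z<k}(1-z)\rho(\mathrm dz)$. Comparing integrands, with $\lambda_1e^{-j}=\lambda_0$, yields
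\begin{equation}
\Delta w_\rho'(y)-\lambda_1\bigl[w_\rho(y)-w_\rho(y-j)\bigr]=(1+e^y)\Psi_\rho(k).
\label{eq:delay}
\end{equation}

For $i=0,1$ let $W_i$ vanish on $(-\infty,0)$ and solve
\[
\Delta W_i'(x)=\lambda_i\bigl[W_i(x)-W_i(x-j)\bigr],\qquad W_i(0)=1/\Delta .
\]
The method of steps gives the finite sum
\[
W_i(x)=\frac1\Delta\sum_{0\le n\le x/j}\frac{(-\lambda_i(x-nj)/\Delta)^n}{n!}\,e^{\lambda_i(x-nj)/\Delta}.
\]
Substitution into the equation shows $W_1(x)=e^xW_0(x)$. The integrated form $\Delta W_0(x)=1+\lambda_0\int_{x-j}^xW_0$ shows $W_0\ge1/\Delta$ on $[0,\infty)$. We put $\Wb_i(x)=\int_0^xW_i$.

\subsection{The barrier scheme}
Let $0<a\le b<1$ and $\ell=y(b)-y(a)$. Transmitter and receiver both compute a statistic $Z_t\in[a,b]$ from the output, starting at $Z_0=a$. Between events it follows $\dot Z=-\Delta Z(1-Z)$ until it reaches $a$, where it stays. At an event it jumps to $\min\{J(Z_{t-}),b\}$.

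The input starts On with probability $a$ and obeys two rules.
\begin{enumerate}
\item[(R1)] While $Z_t=a$, an Off input switches On at rate $\Delta a$.
\item[(R2)] At an event, an On input switches Off with probability $(1-b/J(Z_{t-}))^+$.
\end{enumerate}
The element $M$ consists of $X_0$, a Poisson clock of rate $\Delta a$ for (R1), and a sequence of uniform variables for (R2).

\begin{theorem}\label{th:barrier}
The barrier scheme has $\pi_t=Z_t$. Its input is semi-Markov from the first switch on, and its Off times are at least $\ell/\Delta$. It has a unique ACID $\rho$, with support $[a,b]$. Its duty cycle $p'$ and switching rate $\nu'$ satisfy
\begin{equation}
\begin{aligned}
(1-p')/\nu'&=\Wb_0(\ell)+W_0(\ell)/a,\\
p'/\nu'&=W_1(\ell)/(1-a)-\Wb_1(\ell).
\end{aligned}
\label{eq:means}
\end{equation}
For $k\in(a,b)$ and $x=y(k)-y(a)$, we have $\Psi_\rho(k)=\nu'$ almost everywhere and
\begin{equation}
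P_\rho(k)=\nu'\bigl[(1-k)\Wb_1(x)+k\,\Wb_0(x)\bigr].
\label{eq:put}
\end{equation}
\end{theorem}
\begin{proof}
Given the output, the switching rates of $X$ are known. Between events the filter therefore obeys
\[
\dot\pi=-\Delta\pi(1-\pi)+\Delta a\,\Id(Z=a)(1-\pi),
\]
and $\pi=Z$ solves this equation. At an event, Bayes' rule gives $J(\pi)$ and (R2) multiplies it by $\min\{1,b/J(Z)\}$. Induction over the events shows $\pi=Z$.

The pair $(Z,X)$ is a Markov process. Every On-switch leaves it in $(a,1)$ and every Off-switch leaves it in $(b,0)$. Hence successive sojourn times are independent, with one law for each state. The descent of $Z$ from $b$ to $a$ takes time at least $\ell/\Delta$.

From any state, $(Z,X)$ reaches $(a,0)$ within a fixed time with probability bounded away from zero. Indeed, a quick burst of events brings $Z$ to $b$ and can switch the input Off, because $J(b)>b$. A period without events or clock rings then brings $Z$ to $a$. So the process is positive recurrent with regeneration at $(a,0)$, and time averages converge almost surely. The stationary law $\rho$ of $Z$ has an atom at $a$. Its support is $[a,b]$, since $Z$ descends through the whole interval at a positive rate. By (R1),
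\[
\nu'=\Delta a(1-a)\rho(\{a\}).
\]
For $a=b$ this gives \eqref{eq:means} directly, so let $a<b$.

If $V\in C^2[0,1]$ is affine on $[b,1]$, the generator of $Z$ maps $V$ to
\begin{multline*}
\Lop V(z)+\Delta a(1-a)V'(a)\Id(z=a)\\-V'(b)\lambda(z)(J(z)-b)^+ .
\end{multline*}
Its $\rho$-integral vanishes. For $V(z)=z$ we get $\int\lambda\,(J-b)^+\dd\rho=\nu'$. For general $V$ we then get $\int\Lop V\dd\rho=\nu'(V'(b)-V'(a))$. By \eqref{eq:Taylor}, $\Psi_\rho=\nu'$ almost everywhere on $(a,b)$.

The function $w_\rho$ vanishes up to $y(a)$. Variation of constants in \eqref{eq:delay} gives, for $y(a)\le y\le y(b)$,
\begin{align*}
w_\rho(y)&=\nu'\int_0^xW_1(u)(1+e^{y-u})\dd u\\
&=\nu'\bigl[\Wb_1(x)+e^y\,\Wb_0(x)\bigr],
\end{align*}
which is \eqref{eq:put}. The process $Z$ leaves $b$ at once, so $\rho$ has no atom at $b$. At $y=y(b)$ we thus have $w_\rho=e^y(1-p')-p'$ and $w_\rho'=e^y(1-p')$. On the other hand,
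\[
w_\rho'=\nu'\bigl[W_1(\ell)+e^yW_0(\ell)+e^y\,\Wb_0(\ell)\bigr].
\]
Solving for $1-p'$ and for $p'=w_\rho'-w_\rho$, with $W_1(\ell)=e^\ell W_0(\ell)$, yields \eqref{eq:means}.
\end{proof}

\subsection{The least dispersed ACID}
We now match the barriers to the constraint. If $\nu\ge\Delta p(1-p)$, that is, if $1/m_0+1/m_1\ge\Delta$, we take $a=b=p$. The switching rate is then $\Delta p(1-p)\le\nu$.

If $\nu<\Delta p(1-p)$, we choose $\ell>0$ with $\Wb_0(\ell)<m_0$ and
\begin{equation}
\frac{W_0(\ell)}{m_0-\Wb_0(\ell)}+\frac{W_1(\ell)}{m_1+\Wb_1(\ell)}=1 .
\label{eq:root}
\end{equation}
Such an $\ell$ exists: the left-hand side is continuous, is below one at $\ell=0$, and diverges as $\Wb_0(\ell)\uparrow m_0$. Let $a$ be the first summand in \eqref{eq:root}, and define $b$ by $y(b)=y(a)+\ell$. Then \eqref{eq:means} gives $p'=p$ and $\nu'=\nu$.

In both cases the barrier scheme is admissible. Denote its ACID by $\rho_*$ and write $P_*=P_{\rho_*}$.

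\begin{theorem}\label{th:order}
Every ACID $\rho$ of an admissible sequence, with or without feedback, dominates $\rho_*$ in the convex order:
\[
\int f\dd\rho\ge\int f\dd\rho_*\quad\text{for all continuous convex }f .
\]
The root $\ell$ in \eqref{eq:root} is unique.
\end{theorem}
\begin{proof}
Both measures have mean $p$, so it suffices to prove $D:=w_\rho-w_{\rho_*}\ge0$. For $y\le y(a)$ this holds because $w_{\rho_*}(y)=0$. For $y\ge y(b)$ we have $w_{\rho_*}(y)=e^y(1-p)-p$, which is at most $w_\rho(y)$ by Jensen's inequality. This settles the case $a=b$.

For $a<b$, Theorems~\ref{th:crossing} and~\ref{th:barrier} and eq.~\eqref{eq:delay} give
\begin{equation}
\Delta D'(y)\le\lambda_1\bigl[D(y)-D(y-j)\bigr]
\label{eq:minprinciple}
\end{equation}
almost everywhere on $(y(a),y(b))$. Suppose that $D$ has a negative minimum, and let $y_0$ be the smallest point where it is attained. Then $y_0$ lies in this interval, and $D(y_0-j)>D(y_0)$, also for $j=\infty$. By continuity, the right-hand side of \eqref{eq:minprinciple} is negative near $y_0$. Hence $D$ decreases strictly through $y_0$, a contradiction.

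Two roots of \eqref{eq:root} would give ACIDs that dominate each other. These ACIDs coincide, and so do their supports $[a,b]$.
\end{proof}

\begin{remark}
The same scheme maximizes the average of every continuous concave function of the filter. Examples are the mean square error $\pi(1-\pi)$ and the error probability $\min\{\pi,1-\pi\}$. Among admissible inputs, it is thus the hardest to track in either sense.
\end{remark}

\subsection{The capacity with feedback}
\begin{theorem}\label{th:capacity}
For all $0\le\lambda_0<\lambda_1$, $0<p<1$ and $\nu>0$, we have $\Cfb(p,\nu)=\int R\dd\rho_*$. If $\nu\ge\Delta p(1-p)$, this equals $R(p)$. Otherwise
\begin{equation}
\Cfb=R(p)-\int_a^b\frac{\Delta^2}{\lambda(k)}\bigl[P_*(k)-(k-p)^+\bigr]\dd k<R(p),
\label{eq:capacity}
\end{equation}
where $P_*$ is given by \eqref{eq:put} with $\nu'=\nu$. An admissible sequence has $\I(M,Y_{[0,T]})/T\to\Cfb$ if and only if $\rho_*$ is its only ACID.
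\end{theorem}
\begin{proof}
For any two measures $\rho,\tilde\rho$ of mean $p$, Taylor's formula gives
\begin{equation}
\int R\dd\tilde\rho-\int R\dd\rho=\int_0^1\frac{\Delta^2}{\lambda(k)}\bigl[P_\rho(k)-P_{\tilde\rho}(k)\bigr]\dd k .
\label{eq:difference}
\end{equation}
By Theorem~\ref{th:order}, every ACID satisfies $\int R\dd\rho\le\int R\dd\rho_*$, with equality only for $\rho=\rho_*$. Together with \eqref{eq:Liptser} and Fano's inequality, this proves the converse. The pair $\tilde\rho=\delta_p$, $\rho=\rho_*$ gives the formula in \eqref{eq:capacity}. The last assertion follows once achievability is shown.

The information density of the barrier scheme is
\[
i_T=\int_0^T\ln\frac{\lambda(X_{t-})}{\lambda(Z_{t-})}\dd Y_t-\int_0^T\bigl[\lambda(X_t)-\lambda(Z_t)\bigr]\dd t .
\]
It is the sum of a martingale with bounded jumps and the time integral of a bounded function of $(Z,X)$. Since $\Prob[X_t=1\mid Z_t]=Z_t$, the stationary mean of that function is $\int R\dd\rho_*$. Hence $i_T/T\to\int R\dd\rho_*$ in probability.

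Let $r<r'<\int R\dd\rho_*$, and assign independent copies of $M$ to $\lceil e^{rT}\rceil$ messages. From the observed output, the decoder reconstructs the input that each message would have produced and evaluates $i_T$. It selects the message with $i_T>r'T$ if there is exactly one. A wrong copy of $M$ is independent of $Y$, so it has $\E[e^{i_T}]\le1$ and passes the test with probability at most $e^{-r'T}$. The error probability, averaged over codebooks, therefore tends to zero.

Moreover, $T^{-1}\int_0^TX_t\dd t\to p$ and $N_T/T\to\nu'\le\nu$ in $L^1$, as $N_T$ is bounded by the number of clock rings. So there are codebooks for which the sum of the error probability and these two $L^1$ deviations tends to zero.
\end{proof}

\begin{remark}\label{rem:rectangle}
In \cite{SGK,ACID} the duty cycle is free, and the average Off and On times are at least $1/r_1$ and $1/r_2$. This means
\begin{equation}
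\nu\le\min\{r_1(1-p),\,r_2p\}.
\label{eq:rectangle}
\end{equation}
Any sequence of codes has a subsequence whose duty cycle converges. The feedback capacity under \eqref{eq:rectangle} is therefore $\max_p\Cfb(p,\min\{r_1(1-p),r_2p\})$, where $p\in\{0,1\}$ contributes zero. A diagonal sequence shows that the maximum is attained.
\end{remark}

\section{Case studies}
\subsection{The unconstrained capacity at a finite switching rate}
The capacity of Kabanov and Davis is $R(p^*)$, where $p^*$ maximizes $R$. By Theorem~\ref{th:capacity} and Remark~\ref{rem:rectangle}, it is reached with feedback if and only if
\[
r_1\ge\Delta p^*\quad\text{and}\quad r_2\ge\Delta(1-p^*).
\]
Without dark current, $p^*=1/e$.

For $a=b=p^*$, the barrier scheme is particularly simple. The input is a random telegraph process with On rate $\Delta p^*$ and Off rate $\Delta(1-p^*)$, and each Off-switch is triggered by an output event. The filter is constant, so the output is a homogeneous Poisson process. In the transcription model of \cite{ACID}, this is a two-state promoter that each transcription event shuts off with a fixed probability.

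\subsection{Zero dark current permits a closed form}
Let $\lambda_0=0$, $\lambda_1=c$ and $1/m_0+1/m_1<c$. Then $W_0=1/c$ and $W_1(x)=e^x/c$. Eq.~\eqref{eq:root} reduces to \eqref{eq:closedl}, and
\[
a=\frac1{cm_0-\ell},\qquad b=1-\frac1{cm_1}.
\]
The function $\Psi_{\rho_*}(k)$ equals $0$ below $a$, equals $\nu$ on $(a,b)$, and equals $cp(1-k)$ above $b$. Eq.~\eqref{eq:RPsi} gives $\Cfb=\nu\ell-cp\ln b$, which is \eqref{eq:closed}.

Every event has $J=1$, so the On time is exponential with rate $c(1-b)=1/m_1$. No events occur in the Off state, so the Off time is $\ell/c$ plus an exponential time of rate $ca$.

For $c=1$, $m_0=25$ and $m_1=1.25$, the values reported in \cite{ACID} are $0.096$ for the random telegraph input and $0.101$ for Erlang On times. Eq.~\eqref{eq:closed} gives $\Cfb\approx0.142$.

\subsection{Feedback helps at every switching rate}
\begin{theorem}\label{th:gap}
For all $0\le\lambda_0<\lambda_1$, $0<p<1$ and $0<\nu<\infty$, we have $C(p,\nu)<\Cfb(p,\nu)$.
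\end{theorem}
\begin{proof}
A diagonal argument gives an admissible feedback-free sequence with an ACID $\rho$ such that $\int R\dd\rho=C(p,\nu)$. By \eqref{eq:difference} and Theorem~\ref{th:order}, it suffices to show $\rho\ne\rho_*$.

Let $A=\{J(\pi_t)>b\}$. Let $B$ be the event that $Y$ jumps in $(t,t+h]$, and $S$ the event that $X$ switches in this interval. Without feedback, the probability of $B$ given the whole input and $\F^Y_t$ is $1-\exp(-\int_t^{t+h}\lambda(X_u)\dd u)$. Hence
\begin{align*}
\E(\pi_{t+h}-b)^+&\ge\E[(X_{t+h}-b)\Id_A\Id_B]\\
&\ge h\,\E[(X_t-b)\lambda(X_t)\Id_A]\\&\qquad-\lambda_1^2h^2-2\lambda_1h\,\Prob[S].
\end{align*}
The last expectation equals $\E[\lambda(\pi_t)(J(\pi_t)-b)^+]$. In the limit, the time average of $\Prob[S]$ is at most $2\nu h$. Thus, for all $h>0$,
\[
\int(z-b)^+\dd\rho\ge h\int\lambda\,(J-b)^+\dd\rho-(\lambda_1^2+4\lambda_1\nu)h^2 .
\]
For $\rho=\rho_*$, the left-hand side vanishes and the integral on the right is positive. The inequality would then fail for small $h$.
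\end{proof}

\subsection{Optimal feedback-free inputs are refractory}
We return to the problem as posed in \cite{ACID}. Let $\mathcal S$ be the class of stationary feedback-free inputs whose duty cycle and switching rate satisfy \eqref{eq:rectangle}, or its subclass of semi-Markov inputs. Here semi-Markov means that the sojourn times are independent, with one law for each state.

\begin{theorem}\label{th:refractory}
There are $\delta,\kappa>0$, depending only on $\lambda_0,\lambda_1,r_1,r_2$, such that every $X\in\mathcal S$ satisfies
\[
\IR(X)\le\sup_{\mathcal S}\IR-\kappa\,\eta(X).
\]
Here $\eta(X)$ is the mean number of Off sojourns shorter than $\delta$ per unit time. If $\lambda_0>0$, the same holds for On sojourns.
\end{theorem}
\begin{proof}
We fill the short Off sojourns and spend the saved switches on running the input faster.

Let $2\varepsilon>0$ be the information rate of the random telegraph input with rates $r_1,r_2$, which belongs to $\mathcal S$. Since $\eta\le\nu\le r_1$, the claim holds for $\IR(X)<\varepsilon$ whenever $\kappa\le\varepsilon/r_1$. So assume $\IR(X)\ge\varepsilon$. Take $\kappa_0$ from Lemma~\ref{lem:speed} for the bounds $r_1$ and $\varepsilon/2$, and set
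\[
\delta=\frac1{r_1}\min\Bigl\{\frac12,\ \frac{\varepsilon}{2\Delta},\ \frac{\kappa_0}{8\Delta}\Bigr\}.
\]

Let $X^+$ be $X$ with all Off sojourns shorter than $\delta$ turned On. Its switching rate is $\nu-\eta$, and its duty cycle $p^+$ lies in $[p,p+\eta\delta]$. If $X$ is semi-Markov, then so is $X^+$: its Off times are conditioned to be at least $\delta$, and its On times are geometric sums. Lemma~\ref{lem:fill} gives
\[
\IR(X^+)\ge\IR(X)-\Delta\eta\delta\ge\varepsilon/2 .
\]

Put $\theta=1+\eta/(2\nu)$. The input $X^+(\theta\,\cdot)$ has switching rate
\[
\theta(\nu-\eta)\le\nu-\eta/2\le\min\{r_1(1-p^+),\,r_2p^+\},
\]
so it belongs to $\mathcal S$. By Lemma~\ref{lem:speed} and $\ln\theta\ge\eta/(4r_1)$, its information rate is at least
\[
\IR(X)-\Delta\eta\delta+\frac{\kappa_0\eta}{4r_1}\ge\IR(X)+\frac{\kappa_0}{8r_1}\,\eta .
\]

For On sojourns, exchange the two states, use the second part of Lemma~\ref{lem:fill}, and require in addition $\delta\le1/(2r_2)$.
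\end{proof}

In particular, an optimal input has no Off sojourn shorter than $\delta$. A switching input that is a function of a stationary finite-state Markov chain has such sojourns at a positive rate, because the chain can run through any possible sequence of states arbitrarily fast. So the random telegraph model, the Double On Single Off model of \cite{ACID} and all other finite-state promoter models are strictly suboptimal for every $r_1,r_2$.

\subsection{Slow switching}
Let $Y^0,Y^1$ be independent Poisson processes of rates $\lambda_0,\lambda_1$. The likelihood ratios for the opposite rate are
\[
\Lambda_0(u)=e^{jY^0_u-\Delta u},\qquad\Lambda_1(u)=e^{\Delta u-jY^1_u}.
\]
Put $A_i=\int_0^\infty\Lambda_i(u)\dd u$ and $\gamma=\E[\ln A_0]$. This constant is finite. Without dark current, $\gamma=-\ln\lambda_1$.

\begin{theorem}\label{th:slow}
Fix $0\le\lambda_0<\lambda_1$ and $0<p<1$. As $\nu\to0$,
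\begin{equation}
C(p,\nu)=\nu\bigl[\ln(m_0m_1)-2\gamma+o(1)\bigr].
\label{eq:slow}
\end{equation}
The information rate of the random telegraph input with mean sojourn times $m_0,m_1$ has the same expansion.

Conversely, let stationary feedback-free inputs with duty cycle $p$ and switching rate $\nu$ have information rates with the expansion \eqref{eq:slow}. Then the length of a typical Off (On) sojourn, divided by $m_0$ (by $m_1$), converges in distribution to the unit exponential law.
\end{theorem}

The proof is in Appendix~\ref{app:slow}. Without dark current, \eqref{eq:slow} reads $C=\nu[\ln(c^2m_0m_1)+o(1)]$, while \eqref{eq:closed} gives $\Cfb=\nu[\ln(c^2m_0m_1)+1+o(1)]$. In this limit, feedback is worth one nat per On--Off cycle.

\section{Discussion}
The ACID was introduced to evaluate given inputs. It also provides a converse for all inputs at once, because the switching budget restricts it level by level. The resulting bound is tight with feedback. The optimal scheme spends switches only when the filter meets a barrier, and its input turns out to be semi-Markov although this was not imposed.

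The model has two restrictions. Feedback is noiseless and instantaneous, as in \cite{Kabanov}, and the constraint concerns averages. The proof of Theorem~\ref{th:gap} shows what is lost without feedback: the input cannot switch Off in response to the event that has just revealed it.

For the feedback-free problem, the random telegraph input is never optimal, yet its loss per cycle vanishes for slow switching at a fixed duty cycle. The two statements are compatible because sojourns of bounded length become rare in that limit. We have not determined the feedback-free capacity at intermediate rates, nor whether the supremum over semi-Markov inputs is attained. The constants in Theorem~\ref{th:refractory} are not sharp.

\appendices
\section{The balance inequality}\label{app:crossing}
We prove \eqref{eq:balance} and may assume $\E[N_T]<\infty$. As $\Lop$ annihilates affine functions, we may take $V(0)=V'(0)=0$. Then $0\le V,V'\le s:=\int_0^1V''$.

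Fix $t$ and $h<1/(2\lambda_1)$, and let $\sigma=\Prob[X_t=1\mid\F^Y_{t+h}]$. We have $\sigma-\pi_{t+h}\le\Prob[X_t=1,X_{t+h}=0\mid\F^Y_{t+h}]$, and therefore
\begin{equation}
\E V(\pi_{t+h})\ge\E V(\sigma)-s\,\Prob[X_t=1,X_{t+h}=0].
\label{eq:A1}
\end{equation}

Let $B\in\{0,1\}$ indicate an output event in $(t,t+h]$, and let $S$ be the event that $X$ switches in this interval. Define
\begin{align*}
u_\beta&=\Prob[X_t=1,B=\beta\mid\F^Y_t],\\
v_\beta&=\Prob[X_t=0,B=\beta\mid\F^Y_t].
\end{align*}
The function $\tilde V(u,v)=(u+v)V(u/(u+v))$ is Lipschitz on $[0,\infty)^2$, since its partial derivatives $V+(1-z)V'$ and $V-zV'$ are bounded. Conditioning $\sigma$ on $\F^Y_t$ and $B$, Jensen's inequality gives
\[
\E V(\sigma)\ge\E\bigl[\tilde V(u_0,v_0)+\tilde V(u_1,v_1)\bigr].
\]

Given $M$ and $\F^Y_t$, the probability of $B=1$ differs from the expectation of $\int_t^{t+h}\lambda(X_u)\dd u$ by at most $\lambda_1^2h^2$. This integral differs from $h\lambda(X_t)$ by at most $\Delta h\Id_S$. Hence
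\[
u_1=h\lambda_1\pi_t,\qquad v_1=h\lambda_0(1-\pi_t),
\]
up to errors of $L^1$ norm $O(h^2+h\Prob[S])$. Also $u_0=\pi_t-u_1$ and $v_0=1-\pi_t-v_1$. At the error-free values, with $z=\pi_t$,
\begin{align*}
\tilde V(u_1,v_1)&=h\lambda(z)V(J(z)),\\
\tilde V(u_0,v_0)&=V(z)-h\lambda(z)V(z)\\&\quad-h\Delta z(1-z)V'(z)+O(h^2).
\end{align*}
Combining this with \eqref{eq:A1}, we obtain
\begin{multline*}
h\,\E\Lop V(\pi_t)\le\E V(\pi_{t+h})-\E V(\pi_t)\\
+s\,\Prob[X_t=1,X_{t+h}=0]+O(h^2+h\Prob[S]).
\end{multline*}
The implied constant depends only on $V$ and $\lambda_1$.

Integrate over $t\in[0,T-h]$. The difference of the $V$-terms contributes at most $sh$. There are at most $N_T+1$ Off-switches, so the next term contributes at most $sh(\E[N_T]+1)$. The error term contributes $O(h^2)(T+\E[N_T]+1)$. Dividing by $h$ and letting $h\to0$ proves \eqref{eq:balance}.

\section{Filling and accelerating}
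For a deterministic input path $x$ on a bounded interval, let $\mathsf P_x$ be the law of the output. Let $D(\cdot\|\cdot)$ denote relative entropy. For every feedback-free input and every law $\mathsf Q$,
\begin{equation}
\I(X,Y)\le\E\,D(\mathsf P_X\|\mathsf Q),
\label{eq:dual}
\end{equation}
with equality if $\mathsf Q$ is the output law.

\begin{lemma}\label{lem:fill}
Let $\mathsf Q$ be a mixture of laws $\mathsf P_{x'}$. If $x\le x^+$, then
\[
D(\mathsf P_x\|\mathsf Q)\le D(\mathsf P_{x^+}\|\mathsf Q)+\Delta\int(x^+-x)\dd t.
\]
If $\lambda_0>0$ and $x^-\le x$, then
\[
D(\mathsf P_x\|\mathsf Q)\le D(\mathsf P_{x^-}\|\mathsf Q)+\lambda_1j\int(x-x^-)\dd t.
\]
By \eqref{eq:dual}, the same inequalities hold for the mutual information of correspondingly ordered random inputs, with the expectation of the integral.
\end{lemma}
\begin{proof}
Let $\Pi_1$ be the Poisson law of rate $\lambda_1$, and let $f=\ln(\mathrm d\mathsf Q/\mathrm d\Pi_1)$. Adding an event at time $t$ multiplies the density of each $\mathsf P_{x'}$ by $\lambda(x'_t)/\lambda_1\le1$, so it cannot increase $f$. The output of $x^+$ is that of $x$ with independent events added. Therefore $\E_xf\ge\E_{x^+}f$. The first claim now follows from
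\[
D(\mathsf P_x\|\mathsf Q)=(\Delta-\lambda_0j)\int(1-x)\dd t-\E_xf .
\]
For the second claim, use the Poisson law of rate $\lambda_0$ as reference. Then $f$ increases with added events, and the first term becomes $(\lambda_1j-\Delta)\int x\dd t$.
\end{proof}

\begin{lemma}\label{lem:speed}
For $r,\varepsilon>0$ there is $\kappa_0=\kappa_0(\lambda_0,\lambda_1,r,\varepsilon)>0$ with the following property. If a stationary feedback-free input has switching rate at most $r$ and $\IR(X)\ge\varepsilon$, then for $1\le\theta\le2$,
\[
\IR(X(\theta\,\cdot))\ge\IR(X)+\kappa_0\ln\theta .
\]
\end{lemma}
\begin{proof}
Let $I_T(\alpha)$ be the mutual information on $[0,T]$ for the intensity $\alpha\lambda(X)$, and put $G_T(\alpha)=I_T(\alpha)/\alpha$. A change of time scale shows $\IR(X(\theta\,\cdot))=\lim G_T(1/\theta)/T$.

At gain $\alpha$, let $\pi_t$ be the filter and $\sigma_t=\Prob[X_t=1\mid\F^Y_T]$. By \eqref{eq:Liptser}, $G_T=\int_0^T\E R(\pi_t)\dd t$. The derivative formula of \cite{GSV}, see also \cite{AW}, states $I_T'=\int_0^T\E R(\sigma_t)\dd t$. Since $\pi_t=\E[\sigma_t\mid\F^Y_t]$ and $R''\le-\Delta^2/\lambda_1$,
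\begin{equation}
-\alpha G_T'(\alpha)=G_T-I_T'\ge\frac{\Delta^2}{2\lambda_1}\int_0^T\E(\sigma_t-\pi_t)^2\dd t.
\label{eq:B1}
\end{equation}

In particular, $G_T(\alpha)\ge G_T(1)\ge\varepsilon T/2$ for $\alpha\le1$ and large $T$. The function $R$ is continuous and vanishes at $0$ and $1$. So the time average of $\E[\pi_t(1-\pi_t)]$ is at least some $v=v(\lambda_0,\lambda_1,\varepsilon)>0$.

Let $B$ indicate an event in $(t,t+h]\subset[0,T]$. The input switches in this interval with probability at most $2rh$. Thus
\begin{align*}
\E|\sigma_t-\pi_t|&\ge\E[(\sigma_t-\pi_t)B]=\E[(X_t-\pi_t)B]\\
&\ge\alpha\Delta h\bigl(e^{-\lambda_1h}\,\E[\pi_t(1-\pi_t)]-2rh\bigr).
\end{align*}
Choose $h$ with $e^{-\lambda_1h}v-2rh\ge v/2$. By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:B1} is then at least $\kappa_0T$ for $\alpha\in[1/2,1]$ and large $T$. Integrate over $\alpha\in[1/\theta,1]$ and let $T\to\infty$.
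\end{proof}

\section{Slow switching}\label{app:slow}
\subsection{The constant}
We have $\E\Lambda_i(u)\le1$ and $\E\sqrt{\Lambda_i(u)}=e^{-c_0u}$ with $c_0=(\sqrt{\lambda_1}-\sqrt{\lambda_0})^2/2$. Splitting $A_i$ over unit intervals and using independent increments gives $\E\sqrt{A_i}<\infty$. Also $A_0\ge1/\Delta$. So $\E\ln(A_0+A_1)$ is finite.

We claim that $U=A_0/(A_0+A_1)$ is uniform on $(0,1)$. If $\lambda_0=0$, then $U=e^{-\Delta\tau}$, where $\tau$ is the first event of $Y^1$, and the claim follows.

For $\lambda_0>0$, let $\Prob_u$ be the Poisson law on $\mathbb R$ with rate $\lambda_0$ before time $u$ and $\lambda_1$ after it. Let $q(u)$ be $\mathrm d\Prob_u/\mathrm d\Prob_0$, normalized to have integral one in $u$, and let $F$ be its distribution function. Under $\Prob_0$, the variable $F(0)$ has the law of $U$. For bounded $g$, a change of measure followed by a time shift gives
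\begin{align*}
\E_0[g(F(u))q(u)]&=\E_u[g(F(u))q(0)]\\&=\E_0[g(F(0))q(-u)].
\end{align*}
Integrating over $u$ yields $\int_0^1g=\E\,g(U)$, as claimed.

Consequently,
\begin{equation}
\E\ln A_0=\E\ln A_1=\E\ln(A_0+A_1)-1=\gamma .
\label{eq:gamma}
\end{equation}
For $K\ge1$ put $\chi_K=\E\ln\int_0^K(\Lambda_0+\Lambda_1)\dd u$. By monotone convergence, $\chi_K\uparrow\gamma+1$.

\subsection{The random telegraph input}
The stationary filter has the generator $\Lop V+\bigl(\frac{1-z}{m_0}-\frac z{m_1}\bigr)V'$ \cite{Snyder}. Its law $\rho$ therefore satisfies
\[
\int\Lop V\dd\rho=\nu\bigl(\E[V'(\pi_0)\mid X_0=1]-\E[V'(\pi_0)\mid X_0=0]\bigr).
\]
By \eqref{eq:Taylor}, for almost all $k$,
\[
\Psi_\rho(k)=\nu\bigl(\Prob[\pi_0>k\mid X_0=1]-\Prob[\pi_0>k\mid X_0=0]\bigr).
\]
Let $\mathsf P^i$ be the law of the output before time $0$ given $X_0=i$. The log-likelihood ratio of $\mathsf P^1$ and $\mathsf P^0$ is $y(\pi_0)-y(p)$. So \eqref{eq:RPsi} gives
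\[
\IR=\nu\bigl[D(\mathsf P^0\|\mathsf P^1)+D(\mathsf P^1\|\mathsf P^0)\bigr].
\]

Restrict both laws to the window $[-t,0]$ with $t=\nu^{-1/4}$, which can only decrease the divergences. Read time backwards; the telegraph process is reversible. Let $\Pi_0$ be the Poisson law of rate $\lambda_0$ on the window. Then $\mathsf P^0$ is a mixture of $\Pi_0$, with weight $1-\epsilon=e^{-t/m_0}$, and another law. Hence
\[
D(\mathsf P^0\|\mathsf P^1)\ge(1-\epsilon)D(\Pi_0\|\mathsf P^1)-H(\epsilon),
\]
where $H$ is the binary entropy.

Split $\mathsf P^1$ according to whether the input has zero, one, or more switches in the window. This shows that the density of its $\Pi_0$-continuous part is at most $\Lambda_0(t)+A_0/m_1+\xi$, where $\xi\ge0$ and $\E\xi\le t^2/(m_0m_1)$. With $\zeta=m_1(\Lambda_0(t)+\xi)$ we get
\[
D(\Pi_0\|\mathsf P^1)\ge\ln m_1-\E\ln(A_0+\zeta).
\]
Now $\E\sqrt\zeta\le\sqrt{m_1}\,e^{-c_0t}+t/\sqrt{m_0}\to0$, and
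\[
0\le\ln(1+\zeta/A_0)\le\ln(1+1/A_0)+2\sqrt\zeta .
\]
So $\E\ln(A_0+\zeta)\to\gamma$ by uniform integrability. Since $\epsilon\ln m_1\to0$, we conclude $D(\mathsf P^0\|\mathsf P^1)\ge\ln m_1-\gamma-o(1)$.

Exchanging the states and using \eqref{eq:gamma} gives $D(\mathsf P^1\|\mathsf P^0)\ge\ln m_0-\gamma-o(1)$. This proves the lower bound in \eqref{eq:slow}.

\subsection{The converse}
Fix $K\ge1$ and bounded Lipschitz functions $f_0,f_1$ with $\int_0^\infty e^{-t+f_i(t)}\dd t=1$. Let $\|f\|$ be their common bound. Extend every input by an On period of length $2K$ at both ends; this cannot decrease the information. Let $\mathsf Q$ be the output law of the semi-Markov input that starts On and has the sojourn densities $m_i^{-1}\exp(-t/m_i+f_i(t/m_i))$.

Consider an extended path $x$ with $n$ Off sojourns and total time $T_i$ in state $i$. Let $\Phi(x)$ be the sum of $f_i(\text{length}/m_i)$ over all its sojourns, where $i$ is the state of the sojourn. We claim that for all sufficiently small $\nu$,
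\begin{multline}
D(\mathsf P_x\|\mathsf Q)\le n\bigl[\ln(m_0m_1)-2\chi_K+O(\nu)\bigr]\\
+\frac{T_0}{m_0}+\frac{T_1}{m_1}-\Phi(x)+2\|f\| ,
\label{eq:pathbound}
\end{multline}
uniformly in $x$ and $T$. The $O(\nu)$ term depends on $K,p,f_0,f_1$.

Filling an Off sojourn shorter than $2K$ lowers the left-hand side by at most $2K\Delta$, by Lemma~\ref{lem:fill}. It lowers the right-hand side by at least $\ln(m_0m_1)-O(1)$. For small $\nu$ we may therefore assume that all Off sojourns have length at least $2K$.

Call an On sojourn \emph{short} if it is shorter than $2K$, and let $n_s$ be the number of short ones. Given the output, we bound the density of $\mathsf Q$ from below by keeping only the paths $x'$ obtained from $x$ as follows.
\begin{enumerate}
\item Each of the $2(n-n_s)$ switches that bound a long On sojourn is moved by an amount in $(-K,K)$.
\item A short On sojourn that contains no event is deleted.
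\item Both ends of every other short On sojourn are moved outwards by amounts in $(0,1)$.
\end{enumerate}
These changes take place in disjoint windows. If $d$ sojourns are deleted, the logarithm of the prior density of the switching times of $x'$ is at least
\begin{multline*}
-(n-d)\ln(m_0m_1)-\frac{T_0}{m_0}-\frac{T_1}{m_1}+\Phi(x)\\
-4\|f\|n_s-O(\nu)\,n-2\|f\| .
\end{multline*}
Here a deletion alters at most four terms of $\Phi$, and a move alters a term by $O(\nu)$. The last summand accounts for the final, incomplete sojourn.

The ratio $\mathrm d\mathsf P_{x'}/\mathrm d\mathsf P_x$ factorizes over the windows. After integration over the moves, each switch in 1) gives a factor with the law of $\int_0^K(\Lambda_0+\Lambda_1)\dd u$. Each sojourn in 2) gives a factor of at least $1$, and each in 3) a factor of at least $e^{-2\Delta}$. Finally, $\E[d]\ge e^{-2K\lambda_1}n_s$. Taking expectations, we obtain \eqref{eq:pathbound} with the additional term
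\[
n_s\bigl[2\chi_K+2\Delta+4\|f\|-e^{-2K\lambda_1}\ln(m_0m_1)\bigr].
\]
This term is non-positive for small $\nu$, which proves the claim.

Insert \eqref{eq:pathbound} into \eqref{eq:dual}. For an admissible sequence, $n\le N_T+1$ and $\E[T_0/m_0+T_1/m_1]/T\to2\nu$. With $f_0=f_1=0$ we get
\[
C(p,\nu)\le\nu\bigl[\ln(m_0m_1)+2-2\chi_K+O(\nu)\bigr].
\]
Letting $\nu\to0$ and then $K\to\infty$ proves the upper bound in \eqref{eq:slow}.

Now take stationary inputs as in the last part of Theorem~\ref{th:slow}. Let $S_0,S_1$ be the lengths of a typical Off and On sojourn, in the sense of the Palm distribution. As $T\to\infty$, $\E[\Phi]/T$ tends to $\nu\,\E[f_0(S_0/m_0)+f_1(S_1/m_1)]$. Comparing \eqref{eq:pathbound} with \eqref{eq:slow} and letting $K\to\infty$ gives
\[
\limsup_{\nu\to0}\E\bigl[f_0(S_0/m_0)+f_1(S_1/m_1)\bigr]\le0 .
\]
For a bounded Lipschitz function $g$ and $\beta>0$, choose $f_1=0$ and $f_0=\beta g-\ln\int_0^\infty e^{-t+\beta g(t)}\dd t$. Dividing by $\beta$ and letting $\beta\to0$ yields
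\[
\limsup_{\nu\to0}\E\,g(S_0/m_0)\le\int_0^\infty g(t)e^{-t}\dd t .
\]
The same holds for $-g$, so $S_0/m_0$ converges in distribution to the unit exponential law. The argument for $S_1$ is identical.

\end{document}
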